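# Switching Multi-Environment POMDPs Are EXPTIME-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

A *multi-environment* POMDP (ME-POMDP) lists finitely many candidate models, and an adversary decides which one the agent faces. If this decision is made once, finite-horizon planning is PSPACE-complete, and it is NP-complete for deterministic models. We let the adversary *switch* models during the run, based only on what the agent has seen and done. We prove that it is then EXPTIME-complete to distinguish a winning probability of at least $1-\varepsilon$ from one of at most $\varepsilon$, for every fixed $\varepsilon\in(0,1/2)$. This holds for two deterministic environments with two actions and two observations. It also holds for known dynamics and two nearly identical sensors. The proof rests on a result about games: approximating the value of a game of polynomial length is EXPTIME-complete even if only its first move is hidden. Finally, we delimit the hardness. Approximation is PSPACE-complete for blind, intermittently-observable and semi-observable MDPs. It is in PSPACE if the adversary is oblivious, switches a bounded number of times, or sees the state.

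## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe an agent that must act without seeing the state. Multi-environment POMDPs add uncertainty about the model: one policy has to do well in each of finitely many POMDPs [3].

This robustness has so far looked affordable. The finite-horizon problem is PSPACE-complete [5], as it is for one POMDP [20]. Bovy et al. [2] classified the main subclasses and showed that deterministic POMDPs and blind MDPs even remain in NP. Both upper bounds use the fact that the adversary chooses only once.

Environments can change, however. A sensor may drift between two modes, or an attacker may turn a disturbance on and off. Robust control therefore commonly lets the adversary choose again at every step [4, 14]. Under full observability this is the *easier* semantics, since backward induction solves it in polynomial time. Under partial observability, recent work gives PSPACE-hardness and decidability [17], and Brice et al. [5] leave open the complexity of planning against an opponent who moves in every round.

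We show that under partial observability, switching makes even the coarsest approximation provably intractable.

| Subclass | One environment (exact) | Static choice (exact) | **Switching (approximate)** |
|---|---|---|---|
| MDP | P | PSPACE | P |
| BlindMDP | NP | NP | **PSPACE** |
| IOMDP, SOMDP | NP | PSPACE | **PSPACE** |
| DetPOMDP | NP | NP | **EXPTIME** |
| RevPOMDP, POMDP | PSPACE | PSPACE | **EXPTIME** |

*Table 1: Finite-horizon complexity. Entries other than P denote completeness. The two exact columns are collected in [2]. Bold entries are proved here.*

### Contributions

1. We show that approximating the value of a polynomial-length game with a single hidden move is EXPTIME-complete (Theorem 3). This is a version of the theorem of Feige and Kilian on refereed games [8] in which one player has perfect information.
2. We show that approximating the value of a switching ME-POMDP is EXPTIME-complete, already for two deterministic environments (Theorem 6). This excludes polynomial-time approximation without any unproved assumption, and it answers the question of [5].
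3. We extend this hardness to known dynamics and two sensors that have the same support and arbitrarily close probabilities (Theorem 8).
4. We classify the other subclasses in Table 1 (Theorem 9). We also show that hardness needs an adversary that adapts, switches often, and does *not* see the state (Proposition 10).

**Outline.** Sections 2 and 3 cover related work and definitions. Section 4 treats games with one secret. Sections 5 and 6 embed these games in ME-POMDPs, and Section 7 gives the polynomial-space cases. The appendices contain full proofs of all sketched results.

## 2 Related Work

The closest works on ME-POMDPs are [2, 5], which treat a static adversary. Our semantics is the zero-stickiness, agent-first semantics of [4], with a finite uncertainty set and public observations. Latha et al. [17] relate rectangular robust POMDPs to partially observable stochastic games (POSGs). Suilen and Pérez [22] classify fully observable discounted robust MDPs.

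Computing the exact value of a succinct matrix game is EXPTIME-complete [9], but approximating it lies in the polynomial hierarchy [10]. Exact hardness therefore says little about approximation. Feige and Kilian [8] proved EXPTIME-hardness with a constant gap for games with polynomially many rounds. Their referee tosses private coins and talks privately to each player. We cannot use that theorem as a black box, because a switching adversary sees everything the agent sees. We do follow their plan: arithmetize the computation, bisect its time axis, and test claims on random low-degree restrictions. We have not found the single-secret statement in the literature, and we prove it in full.

Our other tools are also classical. Partial sums of polynomials come from [19], and random lines from [1]. Checking repeated strings by a secret fingerprint is due to Lipton [18] and Condon [7]. The upper bounds use multiplicative weights [11], run in small space in the spirit of [12], and the stagewise view of one-sided POSGs [13].

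## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the distributions on $X$.

### 3.1 POMDPs

A POMDP $(S,A,Z,T,O,R,b,H)$ has finite sets of states, actions and observations, transitions $T\colon S\times A\to\Delta(S)$, an observation function $O\colon S\to\Delta(Z)$, rewards $R\colon S\times A\to[-1,1]$, an initial distribution $b$, and a horizon $H$. A policy $\pi$ maps each history $z_0a_0\cdots z_t$ to a distribution on actions. Rewards are not observed.

We use the subclasses of [2].

- In a *DetPOMDP*, $T$ and $O$ are deterministic, while $b$ is arbitrary.
- In a *revealing* POMDP (RevPOMDP), each state emits, with positive probability, an observation that no other state emits.
- In a *semi-observable* MDP (SOMDP), state $s$ emits $\top_s$ with probability $\eta(s)$ and $\bot$ otherwise. Constant $\eta$ gives an *intermittently-observable* MDP (IOMDP), $\eta=0$ a *BlindMDP*, and $\eta=1$ an MDP.

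### 3.2 Switching Multi-Environment POMDPs

An ME-POMDP $\mathcal M$ consists of $n$ POMDPs $(S,A,Z,T_e,O_e,R_e,b_e,H)$, $e\in[n]$, called environments. For SOMDPs and their subclasses, all environments use the same labels $\top_s$ and $\bot$. In a *multi-observation* POMDP (MO-POMDP), only the $O_e$ differ. It has *fixed support* if the support of $O_e(s)$ does not depend on $e$.

**Definition (Switching semantics).** The adversary chooses $e_0$, and then $s_0\sim b_{e_0}$ and $z_0\sim O_{e_0}(s_0)$ are drawn. At each time $t<H$:

1. The agent chooses $a_t$.
2. The adversary sees $z_0a_0\cdots z_ta_t$ and chooses $e_{t+1}$, which the agent does not see.
3. The agent earns $R_{e_{t+1}}(s_t,a_t)$, and $s_{t+1}\sim T_{e_{t+1}}(s_t,a_t)$ and $z_{t+1}\sim O_{e_{t+1}}(s_{t+1})$ are drawn.

A *switching rule* $\sigma$ gives the adversary's choice for each history. With $V^{\pi,\sigma}$ the expected total reward, the value is
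$$\mathrm{val}(\mathcal M)=\max_\pi\min_\sigma V^{\pi,\sigma}.$$
Allowing only constant rules gives the static value of [2]. Randomization does not help the adversary against a fixed policy. By Kuhn's theorem [16] and the minimax theorem, some distribution over rules holds every policy to $\mathrm{val}(\mathcal M)$.

### 3.3 Decision Problems and Encodings

Models are given as tables of rationals in binary, with the horizon in unary.

**Problem 1 (Gap problem).** Given $\mathcal M$, a rational $B$, and an integer $1/\varepsilon$ in unary, distinguish $\mathrm{val}(\mathcal M)\ge B+\varepsilon$ from $\mathrm{val}(\mathcal M)\le B-\varepsilon$.

A model is *win/lose* if every run has total reward $0$ or $1$. A class is hard *with full gap* if, for every fixed $\varepsilon\in(0,1/2)$, it is hard to distinguish $\mathrm{val}\ge1-\varepsilon$ from $\mathrm{val}\le\varepsilon$ on its win/lose models.

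**Proposition 1.** *The value can be computed exactly in exponential time.*

*Proof.* The model unfolds into a zero-sum game tree of exponential size with perfect recall. Such games can be solved in time polynomial in the tree [15]. ∎

**Lemma 2.** *Let $\mathcal M$ be win/lose. Obtain $\mathcal M_\lambda$ by letting each state $s$ emit a new observation $\top_s$ with probability $\lambda$, and its old observation otherwise. Then $|\mathrm{val}(\mathcal M_\lambda)-\mathrm{val}(\mathcal M)|\le(H+1)\lambda$.*

*Proof.* For each pair $(\pi,\sigma)$, the runs of $\mathcal M_\lambda$ and $\mathcal M_0$ can be coupled to agree unless a new observation is emitted. Moreover, $\mathrm{val}(\mathcal M_0)=\mathrm{val}(\mathcal M)$. ∎

## 4 Games with One Secret

We first isolate the source of hardness. Full proofs are in Appendix A.

**Definition (One-secret game).** A one-secret game $G$ is a Boolean circuit $C(r,w)$, together with an assignment of each bit of $w$ to the agent or the adversary. The adversary first chooses the string $r$ in secret. The owners then announce the bits of $w$ publicly, in order. The agent wins if $C(r,w)=1$. The value $\mathrm{val}(G)$ is the largest winning probability that a randomized agent can guarantee.

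If $r$ is public, this is QSAT. If the agent must win with certainty, it is again QSAT, with $r$ quantified last. Winning with high probability is harder.

**Theorem 3.** *Let $\mathcal L\in\mathrm{EXPTIME}$. Given a word $\omega$ and $\kappa\ge1$ in unary, one can construct in polynomial time a one-secret game $G$ such that*

1. *if $\omega\in\mathcal L$, then $\mathrm{val}(G)\ge1-2^{-\kappa}$;*
2. *if $\omega\notin\mathcal L$, then $\mathrm{val}(G)\le2^{-\kappa}$, and the adversary achieves this with a uniformly random $r$.*

The theorem therefore also holds when chance deals $r$ to the adversary. The matching upper bound follows as in Proposition 1. We use the following standard encoding of a computation.

**Lemma 4.** *Let $\mathcal L\in\mathrm{EXPTIME}$. From $\omega$ one can compute in polynomial time polynomially bounded positive integers $d,D,k,q$ with the following property. Over every finite field $\mathbb F$ larger than a constant, there are polynomials $g_0,\dots,g_{2^k}\colon\mathbb F^d\to\mathbb F$ of total degree at most $D$, maps $N_1,\dots,N_q\colon\mathbb F^d\to\mathbb F^d$, and a function $\Phi$ such that:*

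- *(a) $g_{\ell+1}(x)=\Phi\big(\ell,x,g_\ell(N_1x),\dots,g_\ell(N_qx)\big)$ for all $\ell<2^k$ and all $x$;*
- *(b) $g_{2^k}(0)=1$ if $\omega\in\mathcal L$, and $g_{2^k}(0)=0$ otherwise;*
- *(c) $g_0$, the $N_i$ and $\Phi$ can be evaluated in polynomial time, given arithmetic in $\mathbb F$.*

*Proof sketch of Theorem 3.* The adversary claims $g_{2^k}(0)=0$, and its secret contains a point $x$. The players bisect the layers $0,\dots,2^k$. The adversary remains committed to hidden values at the points $N_ix$ of the lower layer and at the point $x$ of the upper layer. The agent wants the lower values true and the upper value false. Then (a) exposes the lie once the two layers are adjacent.

At each midpoint, the hidden claims are turned into public claims at random points. These tell the agent whether the adversary lied, and they reveal nothing about $x$ if it is honest. A false public claim must then be carried back to $x$ along a line. Since the adversary knows $x$, it can lie along the line and still be correct at $x$. But then $x$ is one of at most $D$ points where its polynomial is correct. We let the agent demand the line and the polynomial, and it wins if it locates $x$. Against an honest adversary, this is a blind guess. ∎

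## 5 Deterministic Environments

A POMDP with polynomially many states cannot store $r$ or $w$. It can, however, make the adversary repeat them and compare the copies. Full proofs are in Appendix B.

**Lemma 5.** *Given a one-secret game $G$ and $1/\varepsilon$ in unary, one can construct in polynomial time a win/lose ME-POMDP $\mathcal M$ with*
$$(1-\varepsilon)\,\mathrm{val}(G)\le\mathrm{val}(\mathcal M)\le\mathrm{val}(G).$$
*It has two actions, two observations, and two deterministic environments that differ only in their transitions.*

*Proof sketch.* Each choice of environment writes one hidden bit. After $G$ has been played, the adversary must write a certificate for $C(r,w)=0$, once for each clause of a CNF formula. The initial state holds a random key that neither player sees. Fingerprints under this key force the copies to agree. ∎

**Theorem 6.** *The gap problem is EXPTIME-complete. It is EXPTIME-hard with full gap for two deterministic environments with two actions and two observations.*

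*Proof.* Membership is Proposition 1. For hardness, apply Theorem 3 with $2^{-\kappa}\le\varepsilon/2$, and then Lemma 5 with error at most $\varepsilon/2$. ∎

By the time hierarchy theorem, there is thus a $c>0$ such that every deterministic algorithm separating value $0.99$ from value $0.01$ takes time $2^{\mathcal N^c}$ on infinitely many instances, where $\mathcal N$ is the instance size. On the same instances, the exact static problem is in NP [2].

A switching ME-POMDP is a zero-sum POSG, and the proof of Proposition 1 applies to all such games. Finite-horizon zero-sum POSGs are therefore EXPTIME-complete to solve and to approximate, even when one player knows everything the other knows.

The hardness also applies to executing a good policy.

**Corollary 7.** *Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no polynomial-space algorithm implements a policy of worst-case value above $0.01$ on every model of Theorem 6 with value at least $0.99$. Here the algorithm receives the model and a history, and it outputs action probabilities as binary fractions of polynomial length.*

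*Proof sketch.* Such a policy could be evaluated against the worst switching rule in polynomial space. ∎

## 6 Multi-Observation POMDPs

In Theorem 6 the adversary controls the transitions. A slight influence on the sensor is enough. The full proof is in Appendix C.

**Theorem 8.** *Fix a rational $\delta\in(0,1)$. The gap problem is EXPTIME-hard with full gap for MO-POMDPs with two environments, fixed support, and $|O_1(s)(z)-O_2(s)(z)|\le\delta$ for all $s,z$. Both environments can be taken to be revealing.*

*Proof sketch.* The sensor shows the adversary's bit, with noise, masked by a hidden coin. The agent must repeat what it sees, and a random tag prevents it from repeating anything else. The transition function removes the mask. The bit thus enters the state without the agent learning it. A majority vote removes the noise, and Lemma 2 makes the model revealing. ∎

## 7 Restricted Observations and Adversaries

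We now identify cases that stay in polynomial space. Full proofs are in Appendix D.

### 7.1 Semi-Observable Environments

Theorem 6 uses two ambiguous observations. With only one, the complexity drops.

**Theorem 9.** *The gap problem is PSPACE-complete for BlindMDPs, IOMDPs and SOMDPs. It is hard with full gap for two deterministic BlindMDPs, and for two IOMDPs with positive revelation probability. For MDPs, the value is computable in polynomial time.*

*Proof sketch.* The game restarts whenever a state is revealed. Between revelations, a deterministic policy is an action sequence, so multiplicative weights converges in polynomially many rounds. For hardness, the adversary acts as the prover of an interactive proof and the blind agent supplies the coins. ∎

### 7.2 Other Adversaries

**Proposition 10.** *The gap problem for general ME-POMDPs is in PSPACE under each of the following changes to the semantics:*

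1. *the adversary fixes $e_0,\dots,e_H$ before the run;*
2. *the adversary switches at most $k$ times, for a fixed $k$;*
3. *the adversary also sees the states.*

*Proof sketch.* In case 1, multiplicative weights applies to the adversary. In cases 2 and 3, its behavior after each public history is a table of polynomial size. These tables can be optimized by depth-first search. ∎

Case 3 corresponds to rectangular uncertainty, so giving the adversary more information makes approximation easier. This depends on the states being listed explicitly. If states are bit strings and transitions are circuits, the state can store $r$ and $w$, and Theorem 3 gives EXPTIME-hardness in case 3 as well.

## 8 Conclusion

Switching between two environments takes deterministic POMDPs from NP to EXPTIME, and no nontrivial additive approximation avoids this. The cause is the adversary's private knowledge of its own earlier choices. Our reductions use polynomially many switches and inverse-polynomial revelation probabilities. We have not determined the complexity of approximation with logarithmically many switches.

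## A Proofs for Section 4

### A.1 Proof of Lemma 4

Take a one-tape machine for $\mathcal L$ that never moves left of cell $0$. Let it finish by idling on a blank cell $0$, in an accepting or a rejecting state. Choose a polynomially bounded $m$ such that $2^m$ exceeds $|\omega|$ and the running time.

The *content* of a cell is its symbol, together with the machine's state if the head is there. Identify contents with distinct elements of $\mathbb F$, so that the final content of cell $0$ is $1$ on acceptance and $0$ on rejection. The next content of a cell is a function of its own content and those of its two neighbors, with indices modulo $2^m$. Interpolate this function by a polynomial $\psi$ of total degree at most a constant $D_0$.

For $c,c'\in\mathbb F^m$, put $\chi_i=c_ic_i'+(1-c_i)(1-c_i')$ and
$$\mathrm{Eq}(c,c')=\prod_i\chi_i,$$
$$\mathrm{Succ}(c,c')=\prod_i c_i(1-c_i')+\sum_j(1-c_j)c_j'\prod_{i<j}c_i(1-c_i')\prod_{i>j}\chi_i .$$
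Both are multilinear. On Boolean points, read with the least significant bit first, they are the indicators of $c'=c$ and of $c'=c+1 \bmod 2^m$.

Let $\square$ be the blank and $\iota_i$ the initial content of cell $i$. Define
$$f_0(c)=\square+\sum_{i=0}^{|\omega|}(\iota_i-\square)\,\mathrm{Eq}(c,i),$$
$$F_t(c,c^-,c^0,c^+)=\mathrm{Succ}(c^-,c)\,\mathrm{Eq}(c,c^0)\,\mathrm{Succ}(c,c^+)\,\psi\big(f_t(c^-),f_t(c^0),f_t(c^+)\big),$$
$$f_{t+1}(c)=\sum_{c^-,c^0,c^+\in\{0,1\}^m}F_t(c,c^-,c^0,c^+).$$
By induction, for Boolean $c$ the value $f_t(c)$ is the content of cell $c$ at time $t$. The variables $c$ occur only in the three multilinear factors of $F_t$, so every $f_t$ has degree at most $3m$. Hence $F_t$ has degree at most $D=6m+3mD_0$.

Regard all these polynomials as functions of $d=4m$ variables. For $0\le j\le3m$, let $F_{t,j}$ be $F_t$ summed over the Boolean values of its last $j$ variables. Thus $F_{t,3m}=f_{t+1}$. Let $g_0,g_1,\dots$ be the sequence
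$$f_0,\ F_{0,0},\dots,F_{0,3m},\ F_{1,0},\ \dots,\ F_{2^m-1,3m},$$
with the last term repeated until its index is a power of two, $2^k$. This gives (b).

The $q=6m+4$ maps $N_i$ are:

- the identity, which gives (a) for the repeated terms;
- the $6m$ maps that set one of the last $3m$ coordinates to $0$ or to $1$, which give $F_{t,j+1}$ as a sum of two values of $F_{t,j}$;
- the three maps that replace $c$ by $c^-$, $c^0$ or $c^+$, which give $F_{t,0}$ from three values of $f_t$.

The applicable case is computable from $\ell$ in binary, and all formulas used have polynomial size. This proves (a) and (c). ∎

### A.2 The Game of Theorem 3

Put $M=2(k+2)\kappa$. Take a field $\mathbb F$ of characteristic two with $|\mathbb F|\ge 4kqDM2^\kappa$, whose elements are the bit strings of some polynomial length. The irreducible polynomials $X^{2\cdot3^i}+X^{3^i}+1$ over $\mathbb F_2$ provide such a field explicitly.

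For $a\in\mathbb F$, let $a^*=a$ if $a\ne0$, and let $0^*=1$. Then $a^*$ is never zero. For uniform $a$, it takes each value with probability at most $2/|\mathbb F|$.

The game consists of $M$ consecutive *trials*, and the agent wins if it wins at least one. Each trial has its own part of the secret $r$. This part contains a point $x\in\mathbb F^d$, and separate entries for each operation below.

The adversary makes two kinds of announcement.

- To *commit* to a polynomial, it announces the coefficient vector plus a pad from $r$ that is used nowhere else. Since $r$ is already fixed, every announcement determines one polynomial.
- To *publish* a quantity determined by $r$ and the earlier messages, it announces that quantity in the clear. If the announcement is wrong, the agent wins the trial, whatever else happens.

**Operation $\mathrm{Open}(\ell,p)$.** This takes a point $p$ determined by $r$, and it uses entries $v\in\mathbb F^d$ and $\rho'\in\mathbb F$ of $r$.

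1. The adversary commits to a univariate polynomial $P$ of degree at most $D$. The *honest* choice is $P(\tau)=g_\ell(p+\tau v)$.
2. The agent announces a *share* $\rho''\in\mathbb F$. Put $\rho=(\rho'+\rho'')^*$.
3. The adversary publishes $y=p+\rho v$ and $\gamma=P(\rho)$.

The results are the hidden value $P(0)$ and the public pair $(y,\gamma)$.

**Operation $\mathrm{Transfer}(\ell,y,\gamma)$.** This takes a public pair, and it uses an entry $\theta'\in\mathbb F$ of $r$. Put $\theta=(\theta')^*$ and $u=(x-y)/\theta$, so that $y+\theta u=x$.

1. The adversary commits to the nonconstant coefficients of a polynomial $Q$ of degree at most $D$ with $Q(0)=\gamma$. If $\gamma=g_\ell(y)$, the *honest* choice is $Q(\tau)=g_\ell(y+\tau u)$.
2. The agent may *audit*. In that case the adversary publishes $u$ and $Q$, the agent lists $D$ field elements, and the trial ends. The agent wins the trial if $\theta$ is on the list.

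Without an audit, the result is the hidden value $Q(\theta)$.

**A trial.**

- *Stage $0$.* Set $\mathit{lo}=0$, $\mathit{hi}=2^k$, and $\alpha_i=g_0(N_ix)$ for $i\in[q]$. Let $\beta$ be the result of $\mathrm{Transfer}(2^k,0,0)$.
- *Stages $1,\dots,k$.* Let $\ell=(\mathit{lo}+\mathit{hi})/2$. For each $i\in[q]$, run $\mathrm{Open}(\ell,N_ix)$, with results $\alpha_i'$ and $(y_i,\gamma_i)$. The agent then makes one of two moves.
  - It *accepts*. Set $\mathit{lo}=\ell$ and $\alpha_i=\alpha_i'$ for all $i$.
  - It *objects* to an index $i$. Set $\mathit{hi}=\ell$, and let $\beta$ be the result of $\mathrm{Transfer}(\ell,y_i,\gamma_i)$.
- *Final test.* Now $\mathit{hi}=\mathit{lo}+1$. The agent wins the trial if $\beta\ne\Phi(\mathit{lo},x,\alpha_1,\dots,\alpha_q)$.

Every possible message has a fixed slot in $w$. Unused slots are ignored, and an invalid index counts as acceptance. By Lemma 4(c), the winner can be computed from $(r,w)$ in polynomial time. This gives the circuit $C$.

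### A.3 Proof of Theorem 3

**Case $\omega\in\mathcal L$.** In each trial the agent plays as follows, with fresh randomness and with zeros in unused slots.

- Its shares are independent and uniform.
- It objects to the first $i$ with $\gamma_i\ne g_\ell(y_i)$, and it accepts if there is none.
- It privately draws $J$ uniformly from $\{0,\dots,k+1\}$. It audits the transfer of stage $J$, if there is one.
- In an audit, it lists the roots of $Q(\tau)-g_\ell(y+\tau u)$, padding the list arbitrarily.

Every transfer has $\gamma\ne g_\ell(y)$. In stage $0$ this is Lemma 4(b), and later it follows from the agent's rule. So if $u$ and $Q$ are published correctly, the polynomial in an audit is nonzero at $\tau=0$ and has at most $D$ roots.

Fix a deterministic adversary, including its choice of $r$, and fix the transcript of the earlier trials. For given shares, call the play with $J=k+1$ the *reference play*. It contains no audit. The play with $J=j$ agrees with it up to the audit decision of stage $j$.

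Call the shares *bad* if, in some Open of the reference play, $P$ differs from the honest polynomial but agrees with it at $\rho$. Each share is independent of the commitment that precedes it, and there are $kq$ such operations. The shares are therefore bad with probability at most $2kqD/|\mathbb F|\le1/2$.

Suppose that the shares are not bad. We show that some value of $J$ wins the trial.

1. If the reference play contains a wrong publication, then $J=k+1$ wins.
2. Otherwise, suppose that its transfer in some stage $j$ returns the true value, so $Q(\theta)=g_\ell(x)=g_\ell(y+\theta u)$. Then $J=j$ wins, because in the audit either a publication is wrong or $\theta$ is a listed root.
3. Otherwise, all publications are correct and every transfer returns a false value. So $\beta\ne g_{\mathit{hi}}(x)$ at the end. In an accepted stage, each $P$ agrees with the honest polynomial at $\rho$. As the shares are not bad, each $P$ is honest, and $\alpha_i'=g_\ell(N_ix)$. Hence $\alpha_i=g_{\mathit{lo}}(N_ix)$ throughout. By Lemma 4(a), the final test compares $\beta$ with $g_{\mathit{hi}}(x)$, so $J=k+1$ wins.

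Since $J$ is independent of the shares, the agent wins the trial with probability at least $1/(2(k+2))$, whatever happened earlier. It loses all $M$ trials with probability at most $e^{-\kappa}\le2^{-\kappa}$.

**Case $\omega\notin\mathcal L$.** The adversary draws $r$ uniformly, commits to the honest polynomials, publishes correctly, and fills unused slots with zeros. This is possible in stage $0$ because $g_{2^k}(0)=0$. It is possible later because an honest Open gives $\gamma=g_\ell(y)$. All hidden values are then true, so the agent can win only in an audit.

Fix a deterministic agent and the transcript of the earlier trials. The part of $r$ for the current trial is still uniform. Let $\Theta$ consist of $x$ and all entries $\theta'$ of this trial.

We claim that the transcript up to any audit decision is independent of $\Theta$. It suffices to check that the law of each message, given $\Theta$ and the previous messages, does not depend on $\Theta$.

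- The agent's messages are functions of the previous messages.
- A commitment has a fresh pad. It is therefore uniform, and independent of the previous messages and all other entries of $r$.
- In an Open, condition on $\Theta$, on $\rho'$, and on all messages up to the share. So far $v$ has been used only under a pad, so it is still uniform. Since $\rho\ne0$, the point $y=p+\rho v$ is uniform. The value $\gamma=g_\ell(y)$ is determined by $y$ and the public index $\ell$.

This proves the claim. Now condition on a transcript that ends in a decision to audit. It fixes $\ell$, $y$ and the transfer concerned. By the claim, $x$ and that transfer's $\theta'$ remain independent and uniform.

For every value of $\theta'$, the vector $u=(x-y)/\theta$ is uniform. So $u$ is independent of $\theta'$. The honest $Q$ is determined by $(\ell,y,u)$. The agent's list is thus independent of $\theta'$, and it contains $\theta$ with probability at most $2D/|\mathbb F|$.

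Over all trials, the agent wins with probability at most $2DM/|\mathbb F|\le2^{-\kappa}$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5

With one auxiliary variable per gate, construct a CNF formula $\Psi(r,w,w')$ such that $C(r,w)=0$ if and only if $\Psi(r,w,w')$ holds for some $w'$. Let $\Psi$ have $N$ variables and $m$ clauses.

Choose a prime $p\in[N/\varepsilon,2N/\varepsilon]$. For a key $\xi\in\mathbb Z_p$ and a string $X\in\{0,1\}^N$, define the fingerprint
$$h_\xi(X)=\sum_{i=1}^N X_i\,\xi^{N-i}\bmod p.$$
It can be updated bit by bit. Two distinct strings have the same fingerprint for fewer than $N$ keys.

Name the environments, actions and observations $0$ and $1$. The transition at time $t$ can read the agent's bit $a_t$ and the adversary's bit $e_{t+1}$. A state consists of a clock, a key $\xi$, two registers in $\mathbb Z_p$, a clause flag, an alarm flag, and a display bit. The observation is the display bit. Initially $\xi$ is uniform and all other components are zero. The run has three phases.

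1. In $N$ steps, the model reads a string $X=(r,w,w')$ and stores $h_\xi(X)$. The agent supplies its own bits of $w$, and the adversary supplies all other bits. Each adversary bit of $w$ is displayed right after it is read. At all other times in the run, the display is $0$.
2. For each clause $j\in[m]$, the adversary supplies a string $X^j$ in $N$ steps. The model raises the alarm if $X^j$ violates clause $j$ or if $h_\xi(X^j)\ne h_\xi(X)$.
3. In one last step, the reward is $1$ if the alarm has been raised. All other rewards are $0$.

Both environments are deterministic. The horizon is $N(m+1)+1$, and there are $O(Nmp^3)$ states.

*Upper bound.* The adversary plays an optimal mixed strategy of $G$, and it ignores the actions that the model ignores. If $C(r,w)=0$, it supplies a satisfying $w'$ and sets every $X^j=X$, so the reward is $0$. The agent observes only bits of $w$, so each policy induces a strategy in $G$. Hence $\mathrm{val}(\mathcal M)\le\mathrm{val}(G)$.

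*Lower bound.* The agent plays an optimal strategy of $G$, and it plays $0$ when its action is ignored. Against any rule, $C(r,w)=1$ has probability at least $\mathrm{val}(G)$. The display never depends on $\xi$, so $(X,X^1,\dots,X^m)$ is independent of $\xi$.

Condition on these strings, with $C(r,w)=1$. Then $X$ violates some clause $j$. If $X^j=X$, the alarm is raised. Otherwise the fingerprints differ, and the alarm is raised, with probability at least $1-N/p\ge1-\varepsilon$. ∎

### B.2 Proof of Corollary 7

Run the supposed algorithm within its space bound and the corresponding exponential time bound. Use a fixed action whenever it fails to output a distribution. This defines a policy $\pi$ on every instance. Its worst-case value is
$$\min_{e_0}\sum_{z_0,a_0}\min_{e_1}\sum_{z_1,a_1}\cdots\sum_{z_{H-1},a_{H-1}}\min_{e_H}W.$$
Here $W$ is the probability of the history times its conditional expected reward, under $\pi$ and the sequence $e_0,\dots,e_H$. Depth-first search evaluates this expression in polynomial space. The result exceeds $0.01$ if the model has value at least $0.99$, and it cannot do so if the value is at most $0.01$. By Theorem 6, $\mathrm{PSPACE}=\mathrm{EXPTIME}$ follows. ∎

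## C Proofs for Section 6

*Proof of Theorem 8.* Let $\mathcal M$ be a model from Lemma 5, with transitions $T_0,T_1$ and horizon $H$. Fix $\varepsilon'>0$. Choose an integer $K\ge2/\varepsilon'$ and the least odd $J$ with $H\exp(-\delta^2J/2)\le\varepsilon'/2$. We construct an MO-POMDP $\mathcal M'$, with sensors named $0$ and $1$, such that
$$\mathrm{val}(\mathcal M)\le\mathrm{val}(\mathcal M')\le\mathrm{val}(\mathcal M)+\varepsilon'.$$

*Construction.* The action set is $\{0,1\}\times[K]$. Each step of $\mathcal M$ from a state $s$ becomes a block of $J+1$ steps. In the first, both sensors emit the observation of $s$, and the reward of $s$ is paid. The first component $a$ of the action is stored.

The other $J$ steps are *probes*. For each probe, the transition function draws a uniform bit $c$ and independent uniform tags $k_0,k_1\in[K]$, and stores them in the state. Sensor $e$ emits $(j,k_j)$, where
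$$j=c\oplus e\oplus\nu$$
and $\nu$ is an independent bit that equals $1$ with probability $(1-\delta)/2$. The agent answers with an action $(j',k')$. If $k'\ne k_{j'}$, the run enters a sink with no reward. Otherwise the state counts a vote for $c\oplus j'$. After the last probe, the next block starts from $T_{\hat e}(s,a)$, where $\hat e$ is the majority vote.

The model is win/lose and has polynomial size. Only the sensors depend on the environment. In a probe, both have support $\{(0,k_0),(1,k_1)\}$, and their probabilities differ by $\delta$.

Say that the agent *echoes* if it answers every probe with the pair it observed. The vote is then $e\oplus\nu$. Because $c$ and the tags are uniform, the observed pair is uniform and independent of $\nu$, of $e$, and of the past.

*Lower bound.* Let the agent echo and otherwise follow an optimal policy for $\mathcal M$. Any rule for $\mathcal M'$ can then be simulated by a randomized adversary in $\mathcal M$. This adversary draws the probe observations and the noise privately, computes $\hat e$, and chooses it. The expected reward is therefore at least $\mathrm{val}(\mathcal M)$.

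*Upper bound.* Let the adversary draw a rule from an optimal distribution for $\mathcal M$. It applies the rule to the simulated history, and it keeps the chosen $e$ for all probes of the block.

Fix a deterministic policy. The first time it fails to echo, it either gives a wrong tag for $j$ or must guess the unseen tag $k_{1-j}$. It thus avoids the sink with probability at most $1/K$. Making it echo from that point on loses at most $1/K$.

For an echoing policy, Hoeffding's inequality gives $\hat e=e$ in all blocks, except with probability $H\exp(-\delta^2J/2)$. If we replace $\hat e$ by $e$ in every block, the probes only supply the agent with independent random symbols. The policy is then a randomized policy in $\mathcal M$, and it earns at most $\mathrm{val}(\mathcal M)$. The two errors sum to at most $\varepsilon'$.

Finally, apply Lemma 2 with $\lambda=\varepsilon'/(H(J+1)+1)$. This makes both environments revealing and preserves fixed support and the bound $\delta$. Theorem 6, with $\varepsilon'$ and its own error chosen small enough, completes the proof. ∎

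## D Proofs for Section 7

### D.1 A Supporting Lemma

**Lemma 11.** *Consider a finite zero-sum game described by an input of size $\mathcal N$, with payoffs $U\colon X\times Y\to[0,1]$ to the player who chooses from $X$. Let $X$ be the set of strings of a given polynomial length over a given alphabet. For each vector $\mu$ of positive weights on $X$, fix a best response $y_\mu\in Y$. Suppose that payoffs have polynomial bit length. Suppose also that $U(x,y_\mu)$ is computable in polynomial space from $x$ and an oracle for $\mu$, whose entries are binary fractions of polynomial length. Then the value $v$ can be approximated within $\varepsilon$ in space polynomial in $\mathcal N$ and $1/\varepsilon$.*

*Proof.* Take a polynomially bounded integer $L\ge\max(1,2\varepsilon^{-2}\ln|X|)$. For $i=1,\dots,L$, let
$$\mu_i(x)=\exp\Big(\varepsilon\sum_{j<i}U(x,y_j)\Big).$$
Let $y_i$ be the best response to a fixed rounding of $\mu_i$ with relative error at most $\varepsilon/100$. If $\bar\mu_i$ is the normalization of $\mu_i$, then $U(\bar\mu_i,y_i)\le v+\varepsilon/8$.

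The exponential-weights bound [6, Theorem 2.2] states that
$$\max_x\sum_iU(x,y_i)\le\sum_iU(\bar\mu_i,y_i)+\frac{\ln|X|}{\varepsilon}+\frac{\varepsilon L}{8}.$$
Hence $\max_x\frac1L\sum_iU(x,y_i)\le v+\varepsilon$. This quantity is also at least $v$, because it is the best payoff against a mixed strategy.

To compute $U(x,y_i)$, run the given algorithm. Answer each oracle query $x'$ by recomputing $U(x',y_j)$ for all $j<i$. The recursion has depth $L$ and uses polynomial space per level. ∎

### D.2 Proof of Theorem 9

*Membership.* It suffices to treat SOMDPs. Let $v(s,t)$ be the value of the game that starts at time $t$ in a state $s$ known to both players, with $v(s,H)=0$. Define a *stopped game* that ends at the next revelation, say of $s'$ at time $t'$, and then pays the bonus $v(s',t')$.

The stopped game also has value $v(s,t)$. Indeed, either player can play optimally in the stopped game, and then start an optimal strategy for $(s',t')$ with fresh randomness. Whatever the opponent remembers, its continuation is a strategy in the game from $(s',t')$. So both players can guarantee the value of the stopped game. The same argument applies to the initial game, which may stop at time $0$.

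Before the stop, the only observation is $\bot$. A deterministic policy is thus an action sequence $x$, and a rule maps action prefixes to environments. Given the bonuses, the payoff $W(x,\mathbf e)$ of $x$ against an environment sequence $\mathbf e$ is computable in polynomial time. A best response to weights $\mu$ is given by the least minimizers in
$$\sum_{a_t}\min_{e_{t+1}}\cdots\sum_{a_{H-1}}\min_{e_H}\ \mu(x)\,W(x,\mathbf e).$$
The initial game has an extra outer minimum over $e_0$. All terms share a denominator of polynomial length, so depth-first search finds the minimizers along any $x$ in polynomial space. After rescaling the payoffs, Lemma 11 applies.

Compute and store approximations of all $v(s,t)$ for $t=H-1,\dots,0$, and then approximate the initial game. Changing all bonuses by at most $\zeta$ changes a value by at most $\zeta$. An error of $\varepsilon/(2(H+1))$ per layer, including rounding, therefore suffices.

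For MDPs, the stopped game lasts one step, and
$$v(s,t)=\max_a\min_e\Big(R_e(s,a)+\sum_{s'}T_e(s,a)(s')\,v(s',t+1)\Big).$$
The value $\min_e\sum_s b_e(s)v(s,0)$ is thus computable in polynomial time.

*Hardness.* Let $\mathcal L\in\mathrm{PSPACE}$. By [21], its complement has a public-coin interactive proof with perfect completeness and soundness error at most $\varepsilon/2$. View this proof as a one-secret game with an empty secret. The adversary is the prover, the agent announces the verifier's coins, and the agent wins if the verifier rejects.

Apply the construction of Lemma 5 with error at most $\varepsilon/2$, but never display anything. This gives two deterministic BlindMDPs.

If $\omega\notin\mathcal L$, the prover succeeds for every sequence of coins, so the value is $0$. If $\omega\in\mathcal L$, the agent announces uniform bits, which requires no observations. It then wins the game with probability at least $1-\varepsilon/2$. The fingerprint argument of Lemma 5 gives value at least $1-\varepsilon$.

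Lemma 2, with a small enough $\lambda$, transfers the result to IOMDPs with positive revelation probability. ∎

### D.3 Proof of Proposition 10

*Case 1.* Apply Lemma 11 with $X=[n]^{H+1}$ as the adversary's strategies, after negating and rescaling the payoffs. For a full history $h$, let $W(h,\mathbf e)$ be the probability of its observations times the conditional expected reward, when its actions and the sequence $\mathbf e$ are played. The agent's best response to $\mu$ is given by the least maximizers in
$$\sum_{z_0}\max_{a_0}\cdots\sum_{z_{H-1}}\max_{a_{H-1}}\sum_{\mathbf e}\mu(\mathbf e)\,W(h,\mathbf e).$$
Its payoff against $\mathbf e$ is the sum of $W(h,\mathbf e)$ over the histories consistent with it. Both can be computed in polynomial space.

*Cases 2 and 3.* By the minimax theorem and Kuhn's theorem, the value is the minimum, over behavioral strategies of the adversary, of the agent's best payoff. We first show that it suffices to specify one table $\tau_h$ of polynomial size for each public history $h$.

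In case 2, the table assigns a distribution on the allowed environments to each sequence of earlier choices. There are at most $(n(H+1))^{k+1}$ such sequences.

In case 3, fix a behavioral strategy and a history $h=z_0a_0\cdots z_ta_t$. Let $p(h,s,e)$ be the probability of the observations of $h$, of $s_t=s$ and of $e_{t+1}=e$, when the actions of $h$ are played. The payoff of every policy depends on the strategy only through $p$. Put
$$\tau_h(s)(e)=\frac{p(h,s,e)}{\sum_{e'}p(h,s,e')},$$
with an arbitrary distribution when the denominator is zero, and keep the law of $e_0$. We have
$$\sum_{e'}p(hza,s',e')=\sum_{s,e}p(h,s,e)\,T_e(s,a_t)(s')\,O_e(s')(z).$$
Induction on $t$ therefore shows that these tables give the same $p$.

In both cases, the contribution $W$ of a full history depends only on the tables along it, and it is computable in polynomial time. Different subtrees use different tables, and sums and maxima are monotone. We may therefore move each minimum inward, which gives the value as
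$$\min_{\tau_0}\sum_{z_0}\max_{a_0}\min_{\tau_1}\sum_{z_1}\max_{a_1}\cdots\max_{a_{H-1}}\min_{\tau_H}W.$$

Restrict all table entries to multiples of $2^{-L}$. Any distribution can be rounded down, with the remainder given to an allowed environment, at a cost of at most $n2^{-L}$ in total variation. This changes every payoff by at most $2H(H+1)n2^{-L}$. For $L=O(\log(Hn/\varepsilon))$, the change is below $\varepsilon/2$. Depth-first search evaluates the resulting finite expression in polynomial space. ∎
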